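\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\sspan}{span}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\L}{\mathcal{L}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{alemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{axiom}{Axiom}
\newtheorem{example}{Example}

\title{Betweenness Preferences Without Assuming\\ Continuity or Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Bauch (2024) replaces continuity in the expected utility theorem by the existence of indifferent lotteries that span a hyperplane. I extend this result to the whole betweenness class. Independence is weakened to two of its consequences, Betweenness and Range Independence. For a preorder with at least one strict comparison, on any convex set of lotteries, these two axioms and one indifference hyperplane imply completeness and mixture continuity. With $n+1\geq 3$ prizes they characterize implicit expected utility. Given the two axioms, the least number of indifferences in a finite set of comparisons that certifies completeness and continuity is $n-1$ for weighted utility, including expected utility, and one for every other implicit expected utility preference.
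\end{abstract}

\section{Introduction}
The standard theories of choice under risk combine an ordering axiom, a substitution axiom and a continuity axiom. \citet{bauch} showed that expected utility theory can do without the last of these. A complete and transitive preference over lotteries on $n+1$ prizes has an expected utility representation if and only if it satisfies Independence and \emph{Indifferent Points}, which asks for $n$ indifferent lotteries spanning a hyperplane. The proof translates this hyperplane across the simplex, so it depends on indifference sets being parallel. I show that Indifferent Points replaces continuity throughout the betweenness class of \citet{dekel} and \citet{chew89}, where they need not be parallel, and that it replaces completeness as well.

Only two consequences of Independence are needed. One is Betweenness. The other, \emph{Range Independence}, says that two lotteries are indifferent exactly when their mixtures with a third lottery run through the same indifference classes. Both hold for lexicographic expected utility, so they do not by themselves imply continuity. Theorem~\ref{thm:main} shows that a preorder with at least one strict comparison satisfies these two axioms and Indifferent Points if and only if it is a complete, mixture continuous betweenness preference. The domain may be any convex set of lotteries. Theorem~\ref{thm:special} gives the corresponding characterizations of weighted and expected utility, and contains Bauch's theorem.

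Outside weighted utility, the hyperplane need not be assumed at all. Under Betweenness and Range Independence, a preorder with a strict comparison is complete and mixture continuous as soon as it violates Chew's Weak Substitution axiom once (Theorem~\ref{thm:dichotomy}). For such preferences, one indifference and four strict comparisons certify continuity, however many prizes there are. Weighted and expected utility on $n+1$ prizes need exactly $n-1$ indifferences (Theorem~\ref{thm:count}).

The representation theorems for betweenness preferences by \citet{dekel}, \citet{chew89}, \citet{payro} and \citet{akita} assume completeness and continuity, as do those for weighted utility by \citet{chew83} and \citet{fishburn}. One direction of Range Independence is Chew's Very Weak Substitution axiom. \citet{hausner} and \citet{nakamura} allow discontinuous preferences and obtain lexicographic linear and quasilinear representations, respectively. \citet{dubra}, \citet{karnisafra} and \citet{gku} derive completeness, but from two continuity axioms. \citet{segal} weakens the quantifiers in Independence while keeping continuity. Apart from Bauch's paper, the closest work is \citet{ozbek}, who has two expected utility theorems. One combines a geometric continuity axiom with variable mixture weights, and the other combines topological continuity with weights fixed at one half. Ozbek's framework and weakenings of Independence differ from mine, and I do not claim those theorems as special cases.

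Section~\ref{sec:framework} states the axioms and the theorems. Section~\ref{sec:relation} relates the axioms to earlier ones and shows that those of Theorem~\ref{thm:main} are all needed. Proofs are collected in the appendix.

\section{Framework and Analysis}\label{sec:framework}
Let $\L$ be a convex set of probability measures on a space of prizes. Only convexity is used, so any convex subset of a real vector space would do. In the \emph{finite case}, the prizes are $0,1,\ldots,n$ with $n\geq 2$, the set $\L$ is the whole simplex, and $p_i$ is the probability that $p$ assigns to prize $i$.

A \emph{preference} is a reflexive and transitive relation $\succeq$ on $\L$, with symmetric part $\sim$ and asymmetric part $\succ$. It need not be complete. It is \emph{non-trivial} if $a\succ b$ for some $a,b\in\L$. Write
\[
(p,q):=\{\alpha p+(1-\alpha)q \mid 0<\alpha<1\},
\]
so that $(p,p)=\{p\}$. For $A,B\subseteq\L$, write $A\approx B$ if each element of either set is indifferent to some element of the other.

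The two classical axioms and Bauch's axiom are as follows.

\begin{axiom}[Independence, IND]
For all $p,q,r\in\L$ and $\alpha\in(0,1)$, $p\succeq q$ if and only if $\alpha p+(1-\alpha)r\succeq\alpha q+(1-\alpha)r$.
\end{axiom}

\begin{axiom}[Mixture Continuity, MC]
For all $p,q,r\in\L$, the set of $\alpha\in[0,1]$ with $\alpha p+(1-\alpha)q\succeq r$ is closed, and so is the set with $r\succeq \alpha p+(1-\alpha)q$.
\end{axiom}

\begin{axiom}[Indifferent Points, IP]
The affine hull of some indifference class has codimension at most one in the affine hull of $\L$.
\end{axiom}

In the finite case, IP says that some $n$ affinely independent lotteries are indifferent, which is Bauch's formulation. I replace IND by the next two axioms.

\begin{axiom}[Betweenness, BET]
For all $p,q\in\L$ and $m\in(p,q)$,
\[
p\succeq q\iff p\succeq m\iff m\succeq q.
\]
\end{axiom}

\begin{axiom}[Range Independence, RI]
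For all $p,q,r\in\L$,
\[
p\sim q\iff (p,r)\approx(q,r).
\]
\end{axiom}

BET is the case $r\in\{p,q\}$ of IND, and for complete preferences it is the usual betweenness axiom. Exchanging $p$ and $q$ shows that the same equivalences hold for $\sim$ and for $\succ$. RI keeps the idea that indifferent lotteries are substitutes in mixtures, but it allows the substitution to change the mixture weight. Its ``$\Rightarrow$'' direction is the Very Weak Substitution axiom of \citet{chew89}.

In the finite case, an \emph{implicit expected utility} representation consists of a utility function $U\colon\L\to[0,1]$ for $\succeq$ and functions $u_0,\ldots,u_n\colon[0,1]\to\R$, continuous on the open unit interval, such that
\begin{equation}\label{eq:implicit}
\operatorname{sign}\Bigl(\sum_{i=0}^n p_i\,u_i(t)-t\Bigr)=\operatorname{sign}\bigl(U(p)-t\bigr)\qquad\text{for all }p\in\L,\ t\in[0,1].
\end{equation}
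Thus $U(p)$ is the unique solution of $t=\sum_i p_iu_i(t)$, as in \citet{dekel}.

\begin{thm}\label{thm:main}
For a non-trivial preference $\succeq$ on $\L$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\succeq$ satisfies BET, RI and IP.
\item $\succeq$ is complete and satisfies BET and MC.
\end{enumerate}
In the finite case, they are also equivalent to:
\begin{enumerate}[(i)]\setcounter{enumi}{2}
\item $\succeq$ has an implicit expected utility representation.
\end{enumerate}
\end{thm}

The new content is that (i) implies (ii). The argument has three steps. RI carries the given hyperplane to every mixture of one of its points with another lottery, possibly tilting it on the way. A limit argument then reaches the remaining mixtures of non-indifferent lotteries, which may lie on the boundary of $\L$. Finally, BET identifies the two sides of these hyperplanes as the better and the worse lotteries, which gives completeness and continuity.

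Restricting the change of weight that RI allows leads to the two best-known subclasses. The first axiom below is due to \citet{chew83}. The second is a two-sided form of the axiom of \citet{hm}. The third weakens IP by allowing the indifferences to come from different classes.

\begin{axiom}[Weak Substitution, WS]
If $p\sim q$ and $\alpha\in(0,1)$, there is $\beta\in(0,1)$ such that $\alpha p+(1-\alpha)r\sim\beta q+(1-\beta)r$ for all $r\in\L$.
\end{axiom}

\begin{axiom}[Half Independence, HI]
For all $p,q,r\in\L$, $p\sim q$ if and only if $\frac12p+\frac12r\sim\frac12q+\frac12r$.
\end{axiom}

\begin{axiom}[Indifferent Pairs, IPairs]
The span of $\{p-q\mid p,q\in\L,\ p\sim q\}$ has codimension at most one in the span of $\{p-q\mid p,q\in\L\}$.
\end{axiom}

A \emph{weighted utility} representation is a pair of affine functions $u,w\colon\L\to\R$ without a common zero such that
\[
p\succeq q\iff u(p)w(q)\geq u(q)w(p).
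\]
In the finite case, the image of $\L$ under $(u,w)$ is a compact convex set that misses the origin. After a rotation we may then take $w>0$, and $u/w$ is a utility function.

\begin{thm}\label{thm:special}
Let $\succeq$ be a non-trivial preference on $\L$.
\begin{enumerate}[(a)]
\item It has a weighted utility representation if and only if it satisfies BET, RI, WS and IP.
\item It has an affine utility function if and only if it satisfies BET, HI and IPairs.
\end{enumerate}
\end{thm}

On finitely supported lotteries, an affine utility function is an expected utility. A complete preference without strict comparisons has a constant utility function, so part (b) contains Theorem~1 of \citet{bauch}. It drops the finiteness of the prize set, reduces completeness to a single strict comparison, and weakens both IND and IP.

The next theorem shows that IP only has to be assumed for preferences that satisfy WS.

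\begin{thm}\label{thm:dichotomy}
Let $\succeq$ be a non-trivial preference on $\L$ that satisfies BET and RI. If it violates WS, then it satisfies IP. In particular, it is complete and satisfies MC.
\end{thm}

Such a violation can be observed on three prizes, and the conclusion then applies to all of $\L$.

\begin{example}\label{ex:certainty}
Let $a,p,b\in\L$ pay \$100, \$40 and \$0 for sure, and let $q:=\frac12a+\frac12b$. Consider the certainty effect
\[
a\succ b,\qquad p\sim q,\qquad \tfrac12q+\tfrac12a\succ\tfrac12p+\tfrac12a,\qquad \tfrac12q+\tfrac12b\succ\tfrac12p+\tfrac12b.
\]
Under BET, the weight $\beta$ that WS assigns to $\alpha=\frac12$ would have to exceed $\frac12$ by the third comparison and be less than $\frac12$ by the fourth. Hence every preference that satisfies BET and RI and makes these four comparisons is complete and mixture continuous, whatever other prizes there are.

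The pattern arises under the disappointment aversion of \citet{gul}. Take $u_i(t)=v_i-\max\{t-v_i,0\}$, with $v_i=1,\frac13,0$ for the three prizes. Then $U(p)=U(q)=\frac13$, and the last two comparisons read $\frac35>\frac59$ and $\frac17>\frac19$.
\end{example}

To measure how much has to be observed in general, define a \emph{certificate} for $\succeq$ to be a finite list of indifferences and strict comparisons of $\succeq$ with the following property: every preference that satisfies BET and RI and agrees with the list is complete and satisfies MC.

\begin{thm}\label{thm:count}
In the finite case, let $\succeq$ be a non-trivial implicit expected utility preference. The least number of indifferences in a certificate for $\succeq$ is $n-1$ if $\succeq$ has a weighted utility representation, and $1$ otherwise. In the latter case, one indifference and four strict comparisons suffice.
\end{thm}

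\section{Relation to Other Axioms}\label{sec:relation}
The substitution axioms used above are consequences of Independence even when completeness and continuity fail.

\begin{proposition}\label{prop:weaker}
For any preference, IND implies BET and HI. Together, BET and HI imply RI and WS.
\end{proposition}

BET and RI are strictly weaker than IND, as the preference in Example~\ref{ex:certainty} shows. So are BET and HI. Indeed, breaking all ties of a complete betweenness preference lexicographically preserves BET and every strict comparison, including any strict violation of IND. It also makes HI and RI hold, because indifference becomes equality.

\citet{bauch} shows that IP and the Weak Continuity axiom of \citet{ozbek} are logically independent in general. IPairs weakens both. For IP this is immediate. Weak Continuity provides, for each $j=2,\ldots,n$, an indifferent pair whose difference is non-zero in coordinate $j$ and zero in the other coordinates among $2,\ldots,n$. These $n-1$ differences are linearly independent.

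The following examples, all in the finite case, show that no hypothesis can be removed from the implication (i)$\Rightarrow$(ii) of Theorem~\ref{thm:main}.

\begin{example}
The relation defined by $p\succeq q\iff p_1=q_1$ satisfies IND and IP but is incomplete, so non-triviality is needed. The lexicographic order on $(p_1,\ldots,p_n)$ satisfies IND but not MC, so IP is needed. Finally, rank lotteries by $p_1$, except that those with $p_1=\frac12$ are moved to the top. The indifference classes are those of an expected utility preference, so RI and IP hold, while MC fails. Thus BET is needed.
\end{example}

Both directions of RI are needed as well. The next example is a variant of Bauch's Example~1.

\begin{example}
Order lotteries lexicographically, but declare all lotteries in $H:=\{p\mid p_1=\frac12\}$ indifferent. Then BET and IP hold and MC fails. To check the ``$\Leftarrow$'' direction of RI, let $(p,r)\approx(q,r)$. If one of these segments lies in $H$, so does the other, and $p\sim q$. Otherwise each has at most one point in $H$ and they coincide outside $H$, which forces $p=q$.
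\end{example}

\begin{example}\label{ex:boundary}
Rank lotteries by $p_1$, and break ties by $p_2$ only when $p_1=0$. Then BET and IP hold. Mixing indifferent lotteries with a third one at equal weights preserves indifference, so WS and the ``$\Rightarrow$'' directions of RI and HI hold too. But MC fails: a mixture of prizes $1$ and $0$ is at least as good as prize $2$ exactly when it gives prize $1$ positive probability.
\end{example}

Unlike IND, RI involves existential quantifiers. This cannot be avoided. Call an axiom \emph{finitely refutable} if, whenever a preference violates it, there is a finite set of lotteries such that every preference making the same comparisons on that set violates it too.

\begin{proposition}\label{prop:finite}
In the finite case, the preference in Example~\ref{ex:boundary} satisfies every finitely refutable axiom that holds for all non-trivial implicit expected utility preferences. Hence no collection of finitely refutable axioms can replace RI in Theorem~\ref{thm:main}.
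\end{proposition}

\appendix
\section{Proofs}
\renewcommand{\thealemma}{\Alph{section}\arabic{alemma}}

It is convenient not to normalize mixtures. Let $V:=\sspan\L$ and $K:=\{tp\mid t>0,\ p\in\L\}$. Then $K$ is a convex cone that spans $V$ and does not contain $0$. Extend $\succeq$ to $K$ by identifying $tp$ with $p$. In $K$, the segment $(p,q)$ is read as $\{sp+tq\mid s,t>0\}$, and BET and RI keep their form.

Let $W_p\subseteq V$ be the linear span of the indifference class of $p\in K$. IP says that some $W_p$ has codimension at most one in $V$. Call $p$ \emph{regular} if $W_p$ has codimension exactly one. Regularity depends only on the class of $p$.

Parts (a) and (b) of the first lemma are versions of Bauch's Lemmas A2 and A1 that do not need completeness.

\begin{alemma}\label{lem:basic}
Let $\succeq$ satisfy BET.
\begin{enumerate}[(a)]
\item Let $z_t:=tp+(1-t)q$ and $0\leq s<t\leq1$. Then $z_t\succeq z_s$ if and only if $p\succeq q$, and $z_s\succeq z_t$ if and only if $q\succeq p$.
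\item The indifference class of $p\in K$ is $K\cap W_p$. Thus, if $p+d\in K$, then $p+d\sim p$ if and only if $d\in W_p$.
\item If RI holds and $x\in(p,r)$, then $W_p\subseteq W_x+\R r$.
\end{enumerate}
\end{alemma}

\begin{proof}
(a) Use BET to replace $p$ by $z_t$ if $t<1$, and again to replace $q$ by $z_s$ if $s>0$.

(b) The class of $p$ is closed under positive multiples and, by BET, under sums. So any $q\in K\cap W_p$ equals $c-c'$ with $c\sim c'\sim p$. Then $c\in(q,c')$ and $c\sim c'$, so $q\sim c'$ by BET.

(c) If $q\sim p$, RI gives $s,t>0$ with $sq+tr\sim x$. Hence $q\in W_x+\R r$.
\end{proof}

By (b), a non-trivial preference with BET has $W_p\neq V$ for all $p$, so IP holds if and only if some point is regular. I will also use the following elementary fact:
\begin{equation}\label{eq:rescale}
\begin{gathered}
\text{for $p,r\in\L$ and $0<t<T$, there is $r'\in\L$ such that}\\
\text{$p+Tr'$ is a positive multiple of $p+tr$.}
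\end{gathered}
\end{equation}
Indeed, take $r'=\gamma r+(1-\gamma)p$, where $\gamma\in(0,1)$ solves $T\gamma/(1+T(1-\gamma))=t$.

The two propositions come first, since Proposition~\ref{prop:weaker} is needed for the theorems.

\begin{proof}[Proof of Proposition~\ref{prop:weaker}]
The first claim is immediate. Assume BET and HI, and let $p,q,r\in\L$ and $t>0$. Choose $T=2^k-1>t$, and $r'$ as in \eqref{eq:rescale}. Applying HI $k$ times shows that $p\sim q$ if and only if $p+Tr'\sim q+Tr'$. By Lemma~\ref{lem:basic}(b), the latter means that $q-p\in W_{p+Tr'}=W_{p+tr}$. Therefore
\begin{equation}\label{eq:cancel}
p\sim q\iff p+tr\sim q+tr\qquad\text{for all }p,q,r\in\L,\ t>0.
\end{equation}
This gives WS and the ``$\Rightarrow$'' direction of RI.

Now let $(p,r)\approx(q,r)$. Write $p^\alpha:=\alpha p+(1-\alpha)r$, and define $q^\beta$ likewise. There are $\alpha,\beta\in(0,1)$ with $p^\alpha\sim q^\beta$, and by symmetry we may assume $\alpha\leq\beta$. Since $p^\alpha=\beta p^{\alpha/\beta}+(1-\beta)r$, \eqref{eq:cancel} yields $p^{\alpha/\beta}\sim q$. If $\alpha=\beta$, we are done. Otherwise $q$ is indifferent to a point of $(p,r)$, hence to a point of $(q,r)$, so $q\sim r$ by BET. Then $p^{\alpha/\beta}\sim r$, and BET gives $p\sim r\sim q$.
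\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
It suffices to match the preference on any finite set $F\subseteq\L$ by a non-trivial implicit expected utility preference. Choose $\delta\in(0,1)$ such that each $p\in F$ has $p_1=0$ or $p_1\geq\delta$. Let $u_1(t):=1$, $u_2(t):=\max\{\delta-t,0\}$, and $u_i(t):=0$ for all other $i$. The function $t\mapsto\sum_ip_iu_i(t)-t$ is continuous and strictly decreasing. It is non-negative at $0$ and non-positive at $1$, so its zero $U(p)$ satisfies \eqref{eq:implicit}. We have $U(p)=p_1$ if $p_1\geq\delta$, and $U(p)=\delta p_2/(1+p_2)<\delta$ if $p_1=0$. Hence $U$ orders $F$ as in Example~\ref{ex:boundary}.
\end{proof}

From here on, $\succeq$ is non-trivial. The next lemma is the main step towards Theorem~\ref{thm:main}.

\begin{alemma}\label{lem:regular}
Let $\succeq$ satisfy BET, RI and IP. If $a\not\sim b$, then every $m\in(a,b)$ is regular.
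\end{alemma}

\begin{proof}
Fix a regular $h$. First, for every $r\in K$, every $x\in(h,r)$ is regular. If $r\sim h$, this holds because $x\sim h$. Otherwise $V=W_h+\R r\subseteq W_x+\R r$ by Lemma~\ref{lem:basic}(b) and (c).

Rescale $a$ and $b$ so that $m=a+b$. If $h\in\sspan(a,b)$, then $m$ is a multiple of $h$ or lies in $(h,a)$ or $(h,b)$, and we are done. So let $E:=\sspan(h,a,b)$ be three-dimensional, and suppose that $m$ is not regular. Then $m\not\sim h$.

The points $x_k:=m+h/k$, $k\geq1$, are regular. By Lemma~\ref{lem:basic}(a), they are not indifferent to each other or to $h$. Let $f_k$ be the linear functional on $E$ with kernel $W_{x_k}\cap E$, normalized by
\[
f_k(h)>0,\qquad |f_k(a)|+|f_k(b)|+f_k(h)=1.
\]
Then $f_k(m)=-f_k(h)/k<0$. Pass to a subsequence along which $f_k\to f$. The limit satisfies $f\neq0$ and $f(a)+f(b)=f(m)=0$.

\emph{Case $f(a)\neq0$.} Since $f(a)$ and $f(b)$ have opposite signs, there are $s,t>0$ such that $f$ vanishes at $y:=h+sa+tb$. This point is regular and lies in the interior of $K\cap E$ relative to $E$. The subspace $W_y\cap E$ has dimension at least two and does not contain $m$, because $m$ is not regular. So it is not contained in the plane $\ker f$, which does contain $m$. Choose $d\in W_y\cap E$ with $f(d)\neq0$, small enough that $y\pm d\in K$. For large $k$, the values $f_k(y+d)$ and $f_k(y-d)$ have opposite signs. Hence $f_k$ vanishes at a point between $y-d$ and $y+d$, and that point is indifferent to both $x_k$ and $y$. Thus $x_k\sim y$ for all large $k$, a contradiction.

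\emph{Case $f(a)=f(b)=0$.} Now $f(h)=1$. Since $f_k(a)+f_k(b)<0$, we may assume that $f_k(b)<0$ for all $k$, after passing to a further subsequence and possibly exchanging $a$ and $b$. Put
\[
\epsilon_k:=-f_k(b)/f_k(h)>0,\qquad y_k:=b+\epsilon_kh.
\]
Then $\epsilon_k\to0$ and $f_k(y_k)=0$, so $y_k\sim x_k$. RI gives $(x_k,h)\approx(y_k,h)$. The union of the segments $(x_k,h)$ is $(m,h)$, and the union of the segments $(y_k,h)$ is $(b,h)$. Therefore $(m,h)\approx(b,h)$. The other direction of RI gives $m\sim b$, and BET gives $a\sim b$, a contradiction.
\end{proof}

\begin{alemma}\label{lem:sides}
Let $\succeq$ satisfy BET, let $a\succ b$, and let $m\in(a,b)$ be regular. Let $f$ be a linear functional on $V$ with kernel $W_m$ and $f(a)>0$. Then any $z\in K$ satisfies $z\succ m$, $z\sim m$ or $m\succ z$ according as $f(z)$ is positive, zero or negative.
\end{alemma}

\begin{proof}
By BET, $a\succ m\succ b$, so such an $f$ exists. Rescale so that $m=a+b$, whence $f(b)=-f(a)$. The case $f(z)=0$ is Lemma~\ref{lem:basic}(b). If $f(z)>0$, put $\mu:=f(z)/f(a)$ and $c:=z+\mu b$. Then $f(c)=0$, so $a\succ m\sim c$. By BET,
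\[
z+\mu m=c+\mu a\succ c\sim m.
\]
As $z+\mu m\in(z,m)$, BET gives $z\succ m$. The case $f(z)<0$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(i)$\Rightarrow$(ii).} For completeness, fix $a\succ b$ and $m\in(a,b)$. By Lemma~\ref{lem:regular}, Lemma~\ref{lem:sides} applies to $m$, with some functional $f$. Suppose that $p$ and $q$ are incomparable. Both are comparable to $m$, so by transitivity $f(p)$ and $f(q)$ are both positive or both negative. Take $z\in(p,q)$. Then $f(z)\neq0$, so $z\not\sim m$, and by BET $z$ is indifferent to neither $p$ nor $q$.

By Lemma~\ref{lem:regular}, $W_z$ is the kernel of a functional $g$. We have $g(p)g(q)<0$ and $g(m)\neq0$, so we may assume $g(p)g(m)<0$. Then some $z'\in(p,m)$ is indifferent to $z$. Since $p$ is comparable to $m$, it is comparable to $z'$ by BET, to $z$ by transitivity, and to $q$ by BET. This contradiction proves completeness.

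Next, let $p\succ r\succ q$ and $z_t:=tp+(1-t)q$. I claim that $r\sim z_\tau$ for
\[
\tau:=\sup\{t\in[0,1]\mid r\succ z_t\}.
\]
Suppose that $r\succ z_\tau$. Then $\tau<1$ and $z_t\succeq r$ for all $t>\tau$. Take $y\in(r,z_\tau)$, so that $r\succ y\succ z_\tau$. By Lemmas~\ref{lem:regular} and~\ref{lem:sides}, some linear functional is negative at $z_\tau$ and positive at $z_t$ for all $t>\tau$. This is impossible for an affine function of $t$. If $z_\tau\succ r$, then $\tau>0$ and $r\succ z_t$ for all $t<\tau$ by Lemma~\ref{lem:basic}(a), and the same argument applies. This proves the claim.

To verify MC, we may assume $p\succeq q$. If $p\sim q$, $r\succ p$ or $q\succ r$, each of the two sets in MC is empty or all of $[0,1]$. Otherwise $r\sim z_\tau$ for some $\tau\in[0,1]$, and by Lemma~\ref{lem:basic}(a) the sets are $[\tau,1]$ and $[0,\tau]$.

\emph{(ii)$\Rightarrow$(i).} By completeness, MC and the connectedness of $[0,1]$, a segment meets every class strictly between its endpoints. By BET it meets no other class, unless its endpoints are indifferent, in which case it lies in their class. Hence $p\sim q$ implies $(p,r)\approx(q,r)$.

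Now let $p\succ q$. If $p\succ r$, mix $p$ with the better of $q$ and $r$. The class of this mixture meets $(p,r)$ but not $(q,r)$. If $r\succeq p$, the class of any point of $(p,q)$ meets $(q,r)$ but not $(p,r)$. So RI holds.

For IP, fix $a\succ b$ and $m\in(a,b)$, and note that $W_m+\R a=W_m+\R b$. If $z\succ m$, then $(z,b)$ meets the class of $m$. If $m\succ z$, then $(z,a)$ does. So every $z\in K$ lies in $W_m+\R a$.

\emph{(i) and (ii) imply (iii).} This is the representation of \citet{dekel}; the normalization and the values at $t\in\{0,1\}$ are as in \citet{akita}. I include a proof because only MC is available. Let $e^i$ be the lottery that gives prize $i$ for sure, and let $a$ and $b$ be a best and a worst one among these. By BET and induction on the size of the support, $a\succeq p\succeq b$ for all $p$. Moreover, $p\sim a$ if and only if every prize in the support of $p$ is indifferent to $a$, and likewise for $b$. In particular $a\succ b$. Let $U(p)$ be the unique $t$ with $p\sim ta+(1-t)b$. Then $U$ represents $\succeq$.

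For $0<t<1$, let $f_t$ be the functional of Lemma~\ref{lem:sides} for $ta+(1-t)b$, scaled so that $f_t(a)=1-t$ and hence $f_t(b)=-t$. Put $u_i(t):=t+f_t(e^i)$. Let $u_i(0)$ be $0$ if $e^i\sim b$ and $1$ otherwise. Let $u_i(1)$ be $1$ if $e^i\sim a$ and $0$ otherwise. Then \eqref{eq:implicit} holds.

For continuity, fix $z\in\L$, $t_0\in(0,1)$ and $\epsilon>0$. Choose $\lambda,\mu>0$ such that $y:=z+\lambda a+\mu b$ has $f_{t_0}(y)=\epsilon$. Then $U(y)>t_0$, so for $t$ near $t_0$ we have $f_t(y)>0$, that is,
\[
f_t(z)>\mu t-\lambda(1-t).
\]
As $t\to t_0$, the right-hand side tends to $f_{t_0}(z)-\epsilon$. Hence $t\mapsto f_t(z)$ is lower semicontinuous. Using $-\epsilon$ in place of $\epsilon$ gives upper semicontinuity.

\emph{(iii)$\Rightarrow$(ii).} Completeness is clear. By \eqref{eq:implicit} with $t=U(r)$, the comparison of any lottery with $r$ is given by the sign of an affine function that vanishes at $r$. This yields MC. Taking $r=q$ and $r=p$ yields the two equivalences in BET.
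\end{proof}

The remaining theorems rest on two further lemmas. The first shows that in WS the weights $\alpha$ and $\beta$ have a constant odds ratio, as is familiar from the continuous theory \citep{chew83}.

\begin{alemma}\label{lem:ws}
Under BET, WS holds if and only if for all $p\sim q$ in $K$ there is $\lambda>0$ with
\begin{equation}\label{eq:ws}
p+r\sim\lambda q+r\qquad\text{for all }r\in K.
\end{equation}
\end{alemma}

\begin{proof}
Normalizing \eqref{eq:ws} gives WS. Conversely, assume WS and let $p\sim q$. Rescaling $p$ or $q$ only rescales $\lambda$, so let $p,q\in\L$. For each $t>0$, WS gives $\lambda_t>0$ with $p+tr\sim\lambda_tq+tr$ for all $r\in\L$. Equivalently, $p-\lambda_tq\in W_{p+tr}$ for all $r\in\L$. By \eqref{eq:rescale}, for $t<T$ we also have $p-\lambda_Tq\in W_{p+tr}$, so $\lambda_Tq+tr\sim\lambda_tq+tr$. Taking $r\not\sim q$, Lemma~\ref{lem:basic}(a) gives $\lambda_T=\lambda_t$. So $\lambda_t$ is constant, which is \eqref{eq:ws}.
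\end{proof}

Define
\[
N:=\{p-q\mid p,q\in K\text{ and }p+r\sim q+r\text{ for all }r\in K\}.
\]

\begin{alemma}\label{lem:plane}
Let $\succeq$ satisfy BET and RI, and let $a\succ b$. Then $N$ is a linear subspace of $V$. If its codimension is at most two, then it is exactly two. In that case, every linear map $\pi=(u,w)\colon V\to\R^2$ with kernel $N$ has $\det(\pi a,\pi b)\neq0$, and if this determinant is positive, $(u,w)$ is a weighted utility representation.
\end{alemma}

\begin{proof}
The set $N$ contains $0$ and is closed under negation and positive multiples. It is closed under sums, since the defining substitutions can be made one after the other. So it is a subspace.

Let $d=p-q$ with $p,q$ as in the definition of $N$, and let $x,x+d\in K$. For $t>0$ we have $p+x/t\sim q+x/t$, so $d\in W_{x+tp}$, and thus $x+d+tp\sim x+tp$. Hence $(x+d,p)\approx(x,p)$, and RI gives $x+d\sim x$. It follows that $N\cap K=\emptyset$: a point $d$ of this intersection would satisfy $x+d\sim x$, and so $d\sim x$ by BET, for every $x\in K$.

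Thus the image of $K$ in $V/N$ is a convex cone without $0$, and points of $K$ whose images lie on the same ray are indifferent. In particular, the images of $a$ and $b$ are linearly independent. This proves the claims about the codimension and the determinant.

Now let $\pi$ have kernel $N$ and $\det(\pi a,\pi b)>0$, and take $p,q\in K$. The cone in $\R^2$ generated by $\pi a,\pi b,\pi p,\pi q$ is pointed. So it is generated by two of these vectors, say $\pi c$ and $\pi c'$ with $\det(\pi c,\pi c')>0$. Put $z_t:=tc+(1-t)c'$ for $t\in[0,1]$. Each of $a,b,p,q$ has its image on the ray of some $\pi z_t$, and is indifferent to that $z_t$. Moreover,
\[
\det(\pi z_t,\pi z_s)=(t-s)\det(\pi c,\pi c').
\]
So the parameter of $a$ exceeds that of $b$. Since $a\succ b$, Lemma~\ref{lem:basic}(a) shows that $z_t\succ z_s$ whenever $t>s$. Therefore $p\succeq q$ if and only if $\det(\pi p,\pi q)=u(p)w(q)-u(q)w(p)\geq0$.
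\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:special}]
(a) Assume the four axioms, and let $h$ be regular. By Lemma~\ref{lem:ws}, every $q\sim h$ lies in $N+\R h$. So $W_h\subseteq N+\R h$, and $N$ has codimension at most two. Lemma~\ref{lem:plane} gives the representation.

Conversely, let $\pi=(u,w)$ be a weighted utility representation, extended linearly to $V$. Since $\det(\pi p,\pi q)$ is bilinear and skew-symmetric, $\succeq$ is complete and satisfies BET and MC. Theorem~\ref{thm:main} gives RI and IP. If $p\sim q$, then $\pi p=\lambda\pi q$ for some $\lambda$, and $\lambda>0$ because $\pi$ does not vanish on $K$. So \eqref{eq:ws} holds, and with it WS.

(b) Assume the three axioms. RI holds by Proposition~\ref{prop:weaker}. Let $N_0$ be the span of the differences of indifferent lotteries in $\L$. It has codimension at most two in $V$ by IPairs, and $N_0\subseteq N$ by \eqref{eq:cancel}. Lemma~\ref{lem:plane} then forces $N=N_0$. Hence total mass, a linear functional on $V$, vanishes on $N$. We may therefore apply Lemma~\ref{lem:plane} with $w$ equal to total mass and a suitable $u$. As $w=1$ on $\L$, the function $u$ represents $\succeq$.

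Conversely, an affine utility function gives IND, completeness and MC. Hence BET and HI hold, and Theorem~\ref{thm:main} gives IP, which implies IPairs.
\end{proof}

The second step of the next proof is a classical argument from projective geometry. Subspaces that pairwise meet in a hyperplane of each either share a common hyperplane or lie in a common space of one more dimension.

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Assume that IP fails. I show that WS holds; the last claim of the theorem then follows from Theorem~\ref{thm:main}. Fix $p\sim q$. For each $r\in K$, RI gives $\lambda(r)>0$ with
\begin{equation}\label{eq:lambda}
p+r\sim\lambda(r)q+r.
\end{equation}
If $r\sim p$, every positive number will do. If $r\not\sim p$, then $\lambda(r)$ is unique by Lemma~\ref{lem:basic}(a). By Lemma~\ref{lem:ws}, it suffices to prove that $\lambda(r_1)=\lambda(r_2)$ for any $r_1,r_2\not\sim p$.

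\emph{Step 1: reduction to finite dimension.} Let $m:=p+r_1$. Since IP fails, there is $z\in K$ outside $W_m+\R p$. Take $a\succ b$ and let $E:=\sspan(p,q,r_1,r_2,z,a,b)$. The restriction of $\succeq$ to $\L\cap E$ is non-trivial and satisfies BET and RI. If it satisfied IP, then by Lemma~\ref{lem:regular} the class of $m$ in $K\cap E$ would span a hyperplane of $E$. That hyperplane would not contain $p$, so $z\in W_m+\R p$, a contradiction. Hence the restriction violates IP too, and we may assume that $V$ is finite-dimensional. Let $K^\circ$ be the interior of $K$ in $V$. It is non-empty and satisfies $K+K^\circ\subseteq K^\circ$.

\emph{Step 2: there is a subspace $M$ with $W_x=M\oplus\R x$ for all $x\in K^\circ$.} Let $x,y\in K^\circ$. For small $\epsilon>0$, the point $r:=y-\epsilon x$ lies in $K$, and $y\in(x,r)$. Lemma~\ref{lem:basic}(c) gives $W_x\subseteq W_y+\R x$. By symmetry,
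\[
W_x+W_y=W_y+\R x=W_x+\R y.
\]
This is a proper subspace of $V$, because IP fails. If $x\not\sim y$, it follows that $\dim W_x=\dim W_y$ and that $M_{xy}:=W_x\cap W_y$ is a hyperplane in both $W_x$ and $W_y$.

Let $x\not\sim y$, and take $z\in K^\circ$ outside $W_x+W_y$. Then $W_z\cap(W_x+W_y)$ is a proper subspace of $W_z$ containing the two hyperplanes $M_{zx}$ and $M_{zy}$ of $W_z$. So these coincide. They then lie in $M_{xy}$ and have the same dimension, which gives
\[
M_{zx}=M_{zy}=M_{xy}.
\]
Given another pair $x'\not\sim y'$ in $K^\circ$, choose $z\in K^\circ$ outside the three proper subspaces $W_x+W_y$, $W_{x'}+W_{y'}$ and $W_x+W_{x'}$. Then
\[
M_{xy}=M_{zx}=M_{zx'}=M_{x'y'},
\]
where the middle equality is trivial if $x\sim x'$. So all the $M_{xy}$ are one subspace $M$. Each $x\in K^\circ$ has a non-indifferent partner $y\in K^\circ$, and $x\notin W_y\supseteq M$. Hence $W_x=M\oplus\R x$. In particular, $M$ has codimension at least three.

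\emph{Step 3: conclusion.} Choose $r_0\in K^\circ$ outside the proper subspace $M+\sspan(p,q)$. Put $\lambda:=\lambda(r_0)$ and $d:=p-\lambda q$. Since $p+r_0\in K^\circ$, \eqref{eq:lambda} gives $d\in M\oplus\R(p+r_0)$. By the choice of $r_0$, the second component of $d$ is zero. So $d\in M$, and $d\in W_x$ for all $x\in K^\circ$.

Now let $r\in K$ be arbitrary, and take $y\in K^\circ$. For all $t>0$, the point $p+r+ty$ lies in $K^\circ$, so it is indifferent to $p+r+ty-d=\lambda q+r+ty$. Thus $(p+r,y)\approx(\lambda q+r,y)$, and RI gives $p+r\sim\lambda q+r$. In particular, $\lambda(r_1)=\lambda=\lambda(r_2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
By Theorem~\ref{thm:main}, $\succeq$ is complete and satisfies BET, RI and IP.

\emph{No weighted utility representation.} By Theorem~\ref{thm:special}(a), WS fails. By Lemma~\ref{lem:ws}, there are $p\sim q$ and $r_1,r_2\not\sim p$ with $\lambda(r_1)<\lambda(r_2)$ in \eqref{eq:lambda}. Fix $\lambda$ strictly between these values. List the indifference $p\sim q$ and, for $i=1,2$, the strict comparison of $q$ with $r_i$ and that of $p+r_i$ with $\lambda q+r_i$.

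Let $\succeq'$ satisfy BET and RI and agree with the list. By Lemma~\ref{lem:basic}(a), it orders each segment $(q,r_i)$ exactly as $\succeq$ does. Suppose that it satisfies WS, with constant $\lambda'$ for $p,q$ in \eqref{eq:ws}. Then $\lambda'q+r_i\sim'p+r_i$, and the listed comparison forces $\lambda'-\lambda$ to have the sign of $\lambda(r_i)-\lambda$. This cannot hold for both $i$. So $\succeq'$ violates WS, and Theorem~\ref{thm:dichotomy} shows that the list is a certificate.

For the lower bound, break all ties of $\succeq$ by the lexicographic order. The resulting preference agrees with all strict comparisons of $\succeq$ and satisfies BET. Its classes are singletons, so it satisfies RI and, as $n\geq2$, violates IP. By Theorem~\ref{thm:main} it violates MC. Hence every certificate contains an indifference.

\emph{Weighted utility.} The $n-1$ indifferences that witness IP, together with one strict comparison, form a certificate by Theorem~\ref{thm:main}.

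For the lower bound, let $\pi=(u,w)$ be a representation with $w>0$ on $\L$. By non-triviality $\pi$ has rank two, so $\dim\ker\pi=n-1$. Consider a list with indifferences $p^j\sim q^j$ for $j=1,\ldots,k$, where $k<n-1$. The vectors
\[
d^j:=\frac{p^j}{w(p^j)}-\frac{q^j}{w(q^j)}
\]
lie in $\ker\pi$ and do not span it. Choose a linear functional $v$ on $V$ that vanishes on every $d^j$ but not on all of $\ker\pi$. Let $\succeq'$ order lotteries lexicographically by $(u/w,\,v/w)$. It is complete and non-trivial, and it agrees with the list.

The map $p\mapsto p/w(p)$ is a bijection from $\L$ onto a convex set and takes open segments onto open segments. On that set, $\succeq'$ is the lexicographic order of two affine functions, so it satisfies IND, and hence BET and RI by Proposition~\ref{prop:weaker}. These two axioms refer only to open segments, so they also hold on $\L$. Finally, the $\succeq'$-class of $p$ lies in $\R p+(\ker\pi\cap\ker v)$, which has dimension at most $n-1$, whereas $\dim V=n+1$. So $\succeq'$ violates IP, and by Theorem~\ref{thm:main} it violates MC. The list is therefore not a certificate.
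\end{proof}

\end{document}
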